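\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ci}{\mathbf i}
\newcommand{\nrm}[1]{\lVert #1\rVert_{\mathrm{av}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Learning Random Diagonal Circulant Neural Networks\\ of Any Fixed Depth in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that random diagonal circulant neural networks of any fixed depth can be learned efficiently. We consider ReLU or leaky ReLU networks of width $n$, with $n$ inputs and $n$ outputs. Each layer applies a diagonal matrix with random signs, then a Gaussian circulant matrix, then a Gaussian bias of positive variance. Given $n^{9/10}$ examples with Gaussian inputs, a polynomial-time algorithm returns, with probability $1-o(1)$, a network of the same architecture with mean squared error $O(n^{-c})$ per output. It also recovers all hidden layers up to symmetries. The exponent $c>0$ depends on the depth, while the degree of the running time does not. With dense layers, no algorithm improves on a constant predictor by more than $o(1)$ from that many examples. The proof has two parts. The best linear approximation of the network is close to a product of diagonal and circulant matrices, and the factors of this product can be extracted one at a time by phase synchronization.
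\end{abstract}

\section{Introduction}

Diagonal circulant neural networks (DCNNs) replace each dense $n\times n$ weight matrix by the product of a diagonal matrix and a circulant one. A layer then has $O(n)$ weights and is evaluated in time $O(n\log n)$. Araujo et al.~\cite{araujo} showed that these networks are expressive, designed a random initialization for them, and asked how they can be trained efficiently when they are deep. Their answer consists of a variance computation and of experiments. It does not guarantee that good weights will be found, even when a DCNN generates the data. Two questions therefore remain:
\begin{itemize}
\item[] {\bf Q1\ } {\em Can the factors of a deep diagonal circulant product be computed from the product?}
\item[] {\bf Q2\ } {\em Can a deep nonlinear DCNN be learned in polynomial time, and from fewer examples than a dense network?}
\end{itemize}
We answer both positively for random weights, at any fixed depth.

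To answer {\bf Q1}, we study the Gram matrix of the product. If the eigenvalues of the second outermost factor have unequal moduli, this matrix contains a shift-invariant component, twisted by the phases of the outermost factor. The other factors add noise of the same Frobenius size. We show that multiplying the Gram matrix entrywise by the conjugate of a shifted copy separates the two: the signal becomes a rank-one matrix and the noise becomes small in operator norm. This identifies the outermost factor, which we remove before repeating.

To answer {\bf Q2}, we show that the input-output covariance of a random DCNN is close to the linear network in which each neuron is replaced by its mean slope. For dense layers this would say little about the individual weight matrices. For a DCNN, it is a product to which the first result applies. Thus \emph{one linear statistic reveals all the circulant matrices of a deep nonlinear network}. The neurons are then fitted by one-dimensional regressions. To our knowledge, no polynomial-time algorithm was previously known to learn deep DCNNs to inverse-polynomial error.

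\paragraph{Outline of the paper:} Section~\ref{s:related} discusses earlier work. Section~\ref{s:factor} states the recovery theorem for products. Section~\ref{s:analysis} relates random DCNNs to such products. Section~\ref{s:learn} gives the learning algorithm, the main theorem and the comparison with dense networks. Section~\ref{s:conclusion} discusses limitations. The proofs for Sections~\ref{s:factor} and~\ref{s:analysis} are in the supplemental material.

\section{Related Work}\label{s:related}

Cheng et al.~\cite{cheng} used layers made of random sign flips followed by a circulant matrix, and Moczulski et al.~\cite{acdc} proposed deep cascades with trainable diagonals. The expressivity results of \cite{araujo} build on the factorization of a generic matrix into $2n-1$ diagonal and circulant factors by Huhtanen and Per\"am\"aki~\cite{hp}. Girouard and Quesada~\cite{gq} give a unitary version with $2n+5$ factors for even $n$. These constructions do not look for a short factorization when one exists.

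\textbf{Comparison with other deep factorizations.} Malgouyres and Landsberg~\cite{ml} characterize identifiability and stability for structured linear networks. Butterfly factorizations can be recovered efficiently from their rank-one blocks~\cite{zrg}. Closest to our method, Arora et al.~\cite{abgm} and Neyshabur and Panigrahy~\cite{np} learn random \emph{sparse} models by peeling off layers with a Gram matrix. We take the peeling strategy from them. In their setting, a layer shows up in individual large entries. In ours, all off-diagonal entries are small and the layer has to be found by a global computation.

\textbf{Comparison with learning guarantees for dense networks.} With Gaussian inputs and worst-case weights, the algorithm of Chen et al.~\cite{ckm} is exponential in the number of neurons, and two hidden layers already yield superpolynomial statistical query lower bounds~\cite{cgkm}. For random weights and constant depth, Daniely et al.~\cite{dsv} reach error $\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$ with a polynomial predictor. We reach inverse-polynomial error in polynomial time and recover the layers. The settings differ: we rely on the structure of the weights and on observing $n$ outputs.

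\textbf{Other techniques.} Sedghi and Anandkumar~\cite{sa} used the mean Jacobian to recover a sparse first layer. Replacing neurons by their mean slopes is familiar from Gaussian equivalence for dense random networks~\cite{scdl}. Estimating unknown phases from a shift-invariant covariance goes back to sensor calibration~\cite{pk}. We use the semidefinite relaxation of angular synchronization~\cite{singer}, analyzed in the manner of~\cite{gv}, and Kazhdan's averaging argument for approximate cocycles~\cite{kazhdan}.

\section{Diagonal circulant products and a recovery theorem}\label{s:factor}

Indices belong to $\mathbb Z_n$. Let $S$ be the cyclic shift, $\omega=e^{2\pi\ci/n}$ and $F=(\omega^{pq}/\sqrt n)_{p,q}$. A \emph{factor} is a real matrix of one of two types, diagonal or circulant. It can be written $T=U^*\diag(\lambda)U$ with $\lambda_{p^*}=\bar\lambda_p$. Here $U=I$ and $p^*=p$ for the diagonal type, and $U=F$ and $p^*=-p$ for the circulant type.

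We write $\|\cdot\|$ for the Euclidean and operator norms, and $\nrm{\cdot}$ for the Euclidean or Frobenius norm divided by $\sqrt n$. The average of the entries of a vector $z$ is $\av z$. Products and powers of vectors are entrywise, and $\circ$ is the entrywise product of matrices.

Throughout, $n\to\infty$ while the depth and the constants in the hypotheses are fixed. A quantity is \emph{small} if it is $O(n^{-c})$ for some $c>0$ depending only on these fixed parameters. It is \emph{tame} if it is at most $n^{o(1)}$. For a random variable $Z$, we write $Z\prec\delta$ or $Z=\Op(\delta)$ if
\[
(\E|Z|^p)^{1/p}\le(p\log n)^K\delta\qquad\text{for all }p\ge2,
\]
with a constant $K$ that is uniform in any indices. For matrices this refers to the operator norm. Running times count real arithmetic operations.

\paragraph{Symmetries} Let $\mathcal E$ consist of $\pm I$ and, when $n$ is even, $\pm\diag((-1)^p)$. The matrices $\epsilon S^a$ with $\epsilon\in\mathcal E$ form a group $\mathcal G$. Conjugation by an element of $\mathcal G$ preserves the type of a factor and shifts its eigenvalues cyclically.

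\begin{defn}[Gauge]
A \emph{gauge} for factors $T_1,\dots,T_m$ is a sequence $Q_j=\rho_j\Omega_j$, $0\le j\le m$, with $\Omega_j\in\mathcal G$, $\rho_j>0$ and $\rho_j^{\pm1}\le(\log n)^{O(1)}$, such that $Q_0=Q_m=I$ and $Q_jQ_{j-1}^{-1}$ has the type of $T_j$.
\end{defn}

The matrices $Q_jT_jQ_{j-1}^{-1}$ have the same types and the same product as the $T_j$. Recovery is therefore only possible up to a gauge.

\begin{defn}[Random product]\label{d:product}
Let $T_1,\dots,T_m$ be random factors of alternating types. Write their eigenvalues as $r_j\theta_j$, where $r_j\ge0$ and the entries of $\theta_j$ have modulus one. They form a \emph{random product} if, for every $j$:
\begin{itemize}
\item[(H1)] Given $r_j$ and $(r_i,\theta_i)_{i<j}$, the vector $\theta_j$ is uniform subject to $\theta_{j,p^*}=\bar\theta_{j,p}$.
\item[(H2)] $\|r_j\|_\infty\prec1$, and $\av{r_j^2\,S^ar_j^2}-\av{r_j^2}^2\prec n^{-1/2}$ for $a\ne0$.
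\item[(H3)] For a constant $c_0>0$, with probability $1-o(1)$, we have $\av{r_j^2}\ge c_0$, and also $\av{r_j^4}-\av{r_j^2}^2\ge c_0$ if $1<j<m$.
\item[(H4)] For every fixed $\mu>0$, with probability $1-o(1)$, the fraction of entries of $r_j$ below $n^{-\mu}$ is small.
\end{itemize}
\end{defn}

Independent Gaussian factors, suitably normalized, are an example. The definition also lets the moduli depend on all earlier factors, as they will in a nonlinear network.

\begin{thm}[Recovery of the factors]\label{t:factor}
Fix $m\ge2$ and let $T_1,\dots,T_m$ be a random product. Suppose we are given $\Theta(n^{9/10})$ independent samples of a pair $(x,y)$ of centered vectors in $\R^n$, whose law may depend on the factors. Assume that, with probability $1-o(1)$, this law makes $x$ and $y$ sub-Gaussian with a tame constant and makes
\[
\nrm{A-T_m\cdots T_1}\ \text{ small},\qquad\text{where }A=\E[yx^\top].
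\]
Then an algorithm computes factors $\hat T_j$ of the same types, with tame operator norms, such that with probability $1-o(1)$ there is a gauge for which every $\nrm{\hat T_j-Q_jT_jQ_{j-1}^{-1}}$ is small. Its running time is polynomial in $n$, with a degree independent of $m$.
\end{thm}

If the product is given as a matrix, one can generate the samples by applying it to Gaussian vectors. The theorem rests on the next lemma. Let $J$ be the all-ones matrix and write $G^{[k]}_{pq}=G_{p+k,q+k}$.

\begin{lem}[Shifted Gram matrices]\label{l:gram}
For a random product and $1\le j<m$, let $X_j=T_j\cdots T_1$, $\tau_j=\nrm{X_j}^2$, $\tau_0=1$ and $G_j=U_{j+1}X_jX_j^\top U_{j+1}^*$, where $U_{j+1}\in\{I,F\}$ corresponds to the type of $T_{j+1}$. Then
\begin{gather}
(G_j)_{pp}=\tau_j+\Op(n^{-1/2}),\qquad \tau_j=\tau_{j-1}\av{r_j^2}+\Op(n^{-1/2}),\label{e:diag}\\
G_j^{[k]}\circ\overline{G_j}=\tau_j^2I+V_{j,k}\,J/n+\Op(n^{-1/2}),\label{e:shift}
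\end{gather}
where $V_{j,0}\prec1$, and $V_{j,k}=\tau_{j-1}^2\big(\av{r_j^4}-\av{r_j^2}^2\big)$ for $k\ne0$.
\end{lem}

If $\lambda$ is the vector of eigenvalues of $T_{j+1}$, the Gram matrix of $X_{j+1}$ in the same basis is $\diag(\lambda)G_j\diag(\lambda)^*$. For this matrix, the term $J$ in \eqref{e:shift} becomes $zz^*$, where $z_p=\lambda_{p+k}\bar\lambda_p$. Each shift $k$ thus reveals the phase increments of $\lambda$, up to a common phase. If all the factors are orthogonal, then $V_{j,k}=0$ and this signal disappears.

\section{Analysis of random DCNNs}\label{s:analysis}

\begin{defn}[Random DCNN]\label{d:net}
Fix $L\ge2$, $\sigma>0$ and $0\le\alpha<1$, and let $\phi(t)=\max(t,\alpha t)$. A \emph{random DCNN} is the map $f:\R^n\to\R^n$ defined by
\[
v_0=D_1x,\qquad u_l=C_lv_{l-1},\qquad v_l=D_{l+1}\phi(u_l+b_l),\qquad f(x)=u_L+b_L,
\]
with independent weights. The circulant $C_l$ has first column $\mathcal N(0,\frac2nI)$, and $b_l\sim\mathcal N(0,\sigma^2I)$. The diagonal entries of $D_l$ are independent copies of a fixed symmetric sub-Gaussian variable $d$, with $\E d^2=1$ and $\PP(|d|\le t)=O(t)$.
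\end{defn}

The choice $d=\pm1$ gives the weight distributions proposed in \cite{araujo}, and Gaussian $d$ is also allowed. Each layer applies the diagonal matrix first, as in \cite{cheng,acdc}. Araujo et al.\ write the factors in the other order. Our networks are DCNNs in their sense, since they allow identity activations, but the order matters for our random model.

From now on the input is $x\sim\mathcal N(0,I)$. The symbols $\E_x$ and $\Cov$ refer to the input, with the weights fixed, unless stated otherwise. Define the mean slopes and the linearized upper layers by
\[
\gamma_l=\E_x\phi'(u_l+b_l),\qquad E_l=D_{l+1}\diag(\gamma_l),\qquad B_l=C_LE_{L-1}C_{L-1}\cdots E_{l+1}C_{l+1},
\]
so that $B_{L-1}=C_L$. The residual $\xi_l=f-B_lv_l$ need not be small. However, it is almost uncorrelated with the neurons of layer $l$.

\begin{thm}[Linearization]\label{t:linear}
For a random DCNN with Gaussian input,
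\begin{equation}\label{e:lin}
\nrm{\Cov(f,x)-C_LE_{L-1}\cdots C_2E_1C_1D_1}\prec n^{-1/12}.
\end{equation}
Moreover, for $1\le l<L$,
\begin{equation}\label{e:resid}
\frac1n\sum_i\ \sup_{b\in\R,\,\pm}\big\|\Cov\big(\xi_l,\phi(\pm u_{l,i}+b)\big)\big\|^2\prec n^{-1/12}.
\end{equation}
\end{thm}

\begin{prop}\label{p:product}
For a random DCNN with Gaussian input, the $2L$ factors $D_1,C_1,E_1,\dots,E_{L-1},C_L$ form a random product. Moreover, $\|\E_xu_l\|_\infty\prec1$, and $\E_x\nrm{f-\E_xf}^2$ converges in probability to a positive constant.
\end{prop}

The biases have a specific role here. They make different neurons fire at different rates. This gives $E_l$ the unequal moduli required by (H3), even when $d=\pm1$.

\section{How to learn deep DCNNs}\label{s:learn}

An \emph{example} is a pair $(x,y)$, where $x\sim\mathcal N(0,I)$ and $y$ is $f(x)$ plus independent $\mathcal N(0,\nu^2I)$ noise, for a fixed $\nu\ge0$. A constant added to a hidden layer can be absorbed by the next bias. We therefore compare hidden layers with
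\[
\dist(w,w')^2=\E\nrm{w-w'-\E(w-w')}^2,
\]
where the expectations are over a fresh example.

\begin{thm}[Learning random DCNNs]\label{t:main}
Fix $L$, $\sigma>0$, $\alpha$, $\nu$ and the law of $d$. There is an algorithm which, given $\lceil n^{9/10}\rceil$ examples from a random DCNN $f$, returns a network $\hat f$ with the same architecture such that, with probability $1-o(1)$ over the weights and the examples,
\[
\E_x\nrm{\hat f(x)-f(x)}^2=O(n^{-c}).
\]
The constant $c>0$ depends on the fixed parameters. The running time is polynomial in $n$, with a degree independent of them. The algorithm also recovers the hidden layers: for some gauge, its estimates make $\nrm{\hat C_l-Q_{2l}C_lQ_{2l-1}^{-1}}$, $\dist(\hat u_l,Q_{2l}u_l)$ and, for $l<L$, $\dist(\hat v_l,Q_{2l+1}v_l)$ small.
\end{thm}

\paragraph{Algorithm} Split the examples into a constant number of batches of size $s=\Theta(n^{9/10})$, and use a fresh batch for each operation. Let $\Lambda=\exp(\sqrt{\log n})$, which is tame and eventually exceeds every power of $\log n$.
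\begin{enumerate}
\item Apply Theorem~\ref{t:factor} to the differences $(x-x',y-y')/\sqrt2$ of pairs of examples. This gives $\hat D_1,\hat C_1,\hat E_1,\dots,\hat C_L$. Put $\hat v_0=\hat D_1x$.
\item For $l=1,\dots,L-1$, let $\hat u_l$ be $\hat C_l\hat v_{l-1}$ minus its empirical mean. Form $\hat B_l$ from the estimated factors. Let $P$ be its pseudo-inverse after discarding the singular values below $n^{-\mu_l}$, for a sufficiently small constant $\mu_l>0$. Consider the coordinatewise maps
\[
g(u)=\hat d\,\phi(\epsilon u+\hat b),\qquad \epsilon\in\mathcal E,\quad \hat d_i,\hat b_i\in[-\Lambda,\Lambda]\cap n^{-1}\mathbb Z .
\]
Choose $g$ to minimize the empirical variance of $Py-g(\hat u_l)$, computed from differences of pairs and summed over coordinates. Put $\hat v_l=g(\hat u_l)$.
\item Put $\hat u_L=\hat C_L\hat v_{L-1}$. Return $\hat u_L$ plus the empirical mean of $y-\hat u_L$.
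\end{enumerate}
For each of the at most four values of $\epsilon$, step 2 splits into $n$ searches over a two-dimensional grid. The output has the required architecture because $\epsilon CD=(\epsilon C\epsilon)(\epsilon D)$ is again a circulant matrix times a diagonal one.

\begin{proof} \emph{(Theorem~\ref{t:main})}
The Lipschitz constants of $u_l$, $v_l$ and $f$ are $\Op(1)$. After centering, these vectors are therefore sub-Gaussian with tame constants, and their covariances have tame norms. By \eqref{e:lin} and Proposition~\ref{p:product}, Theorem~\ref{t:factor} applies in step 1. All the functions built by the algorithm also have tame Lipschitz constants.

Fix the weights and the resulting gauge. Replace $u_l$ by $Q_{2l}u_l$, $v_l$ by $Q_{2l+1}v_l$, and each factor by its gauged version. This leaves $f$ and $\xi_l$ unchanged. The matrix $Q_{2l+1}Q_{2l}^{-1}$ is diagonal and $\phi$ is positively homogeneous. Hence we now have $v_l=d'\phi(\epsilon u_l+b')$ for some $\epsilon\in\mathcal E$, where $d'$, $b'$ and $\E_xu_l$ have polylogarithmic entries. The left side of \eqref{e:resid} is still small.

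Clearly $\dist(\hat v_0,v_0)=\nrm{\hat D_1-D_1}$ is small. Suppose that $\dist(\hat v_{l-1},v_{l-1})$ is small. Then so is
\begin{equation}\label{e:forward}
\dist(\hat u_l,u_l)\le\|\hat C_l\|\dist(\hat v_{l-1},v_{l-1})+\nrm{\hat C_l-C_l}\,\|\Cov(v_{l-1})\|^{1/2}.
\end{equation}
Let $l<L$, $\mu=\mu_l$ and $\kappa=\E_x(\hat u_l-u_l)$. Empirical centering gives $\|\E_x\hat u_l\|_\infty\le1$ with probability $1-o(1)$, so $\kappa$ has polylogarithmic entries. Consequently some $g$ in the grid makes $\dist(g(u_l+\kappa),v_l)$ small.

We claim that, uniformly in $g$, the empirical objective divided by $n$ equals $\dist(g(u_l+\kappa),v_l)^2$, up to a small error and a term independent of $g$. We have $\|P\|\le n^\mu$, and $\nrm{PB_l-I}$ is small by Lemma~\ref{l:inverse} in the supplement. By Lemma~\ref{l:resample} and a union bound over neurons and grid points, the normalized objective is within $n^{2\mu+o(1)}/\sqrt s$ of $\dist(Py,g(\hat u_l))^2$. Replacing $\hat u_l$ by $u_l+\kappa$ costs at most $n^{\mu+o(1)}\dist(\hat u_l,u_l)$. Next, write $Py=v_l+e$, where
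\[
e=(PB_l-I)v_l+P\xi_l+P(y-f).
\]
Up to terms independent of $g$,
\[
\dist(Py,g(u_l+\kappa))^2=\dist(v_l,g(u_l+\kappa))^2-\frac2n\sum_i\Cov\big(e_i,g_i(u_{l,i}+\kappa_i)\big).
\]
The first part of $e$ contributes at most $n^{o(1)}\nrm{PB_l-I}$ to the last term. The second contributes at most $n^{\mu-1/24+o(1)}$, by \eqref{e:resid} and Cauchy--Schwarz. The third contributes zero, because the noise is independent of $x$. All these errors are small when $\mu$ is small enough, which proves the claim.

The minimizer therefore makes $\dist(g(u_l+\kappa),v_l)$ small. Since $g$ is $\Lambda$-Lipschitz, $\dist(\hat v_l,v_l)$ is small too. This completes the induction. Finally, \eqref{e:forward} holds for $l=L$, and step 3 estimates the mean with error $n^{o(1)}/\sqrt s$ in each coordinate.
\end{proof}

\paragraph{Comparison with dense networks} The number of examples in Theorem~\ref{t:main} is smaller than the width. This would be impossible without structure.

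\begin{prop}\label{p:dense}
In Definition~\ref{d:net}, replace each $C_lD_l$ by a matrix $W_l$ with independent $\mathcal N(0,2/n)$ entries. Every estimator $\hat f$ based on $\lceil n^{9/10}\rceil$ examples satisfies
\[
\E\nrm{\hat f-f}^2\ge\E\nrm{f-\E_xf}^2-o(1),
\]
where $\E$ is over the weights, the examples and the input.
\end{prop}

\begin{proof} \emph{(Proposition~\ref{p:dense})}
Let $h$ be the last hidden layer and $\Sigma=\Cov(h)$. Then $\|\Sigma\|\prec1$ by the Gaussian Poincar\'e inequality. Let $\Pi$ project onto the orthogonal complement of the values of $h$ on the training inputs. Condition on these inputs, the noise, the other weights and $W_L(I-\Pi)$. The examples are then determined, while $W_L\Pi$ keeps its centered Gaussian law. Hence
\[
\E\nrm{\hat f-f}^2\ge\tfrac2n\E\|\Pi h\|^2\ge\tfrac2n\E\big[\tr\Sigma-\lceil n^{9/10}\rceil\|\Sigma\|\big].
\]
It remains to note that $\frac2n\E\tr\Sigma=\E\nrm{f-\E_xf}^2$.
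\end{proof}

\section{Conclusion}\label{s:conclusion}

A random DCNN of fixed depth has so few weights that its input-output covariance exposes all of its circulant matrices. We turned this observation into a polynomial-time learning algorithm that needs fewer examples than the width of the network.

The result has limits. It assumes Gaussian inputs and $n$ observed outputs. Our exponent $c$ deteriorates with the depth, and we do not obtain exact recovery at a fixed width. We do not cover layers $\phi(DCx+b)$ with independent weights, because there the sign of a mean slope is correlated with its modulus. The guarantee is asymptotic and concerns a specific algorithm, which we have not tested in experiments.

Two directions seem natural. One is to decide whether gradient descent can exploit the signal of Lemma~\ref{l:gram}. The other concerns orthogonal factors. They propagate norms perfectly but remove this signal, and we do not know whether their deep products can be factored efficiently.

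\begin{thebibliography}{99}
\bibitem{araujo} A. Araujo, B. Negrevergne, Y. Chevaleyre and J. Atif, `Understanding and training deep diagonal circulant neural networks', arXiv:1901.10255, (2019).
\bibitem{abgm} S. Arora, A. Bhaskara, R. Ge and T. Ma, `Provable bounds for learning some deep representations', in {\em ICML}, (2014).
\bibitem{cgkm} S. Chen, A. Gollakota, A. Klivans and R. Meka, `Hardness of noise-free learning for two-hidden-layer neural networks', in {\em NeurIPS}, (2022).
\bibitem{ckm} S. Chen, A. Klivans and R. Meka, `Learning deep ReLU networks is fixed-parameter tractable', in {\em FOCS}, (2021).
\bibitem{cheng} Y. Cheng, F. X. Yu, R. S. Feris, S. Kumar, A. Choudhary and S.-F. Chang, `An exploration of parameter redundancy in deep networks with circulant projections', in {\em ICCV}, (2015).
\bibitem{dsv} A. Daniely, N. Srebro and G. Vardi, `Most neural networks are almost learnable', in {\em NeurIPS}, (2023).
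\bibitem{gq} V. Girouard and N. Quesada, `Near-optimal decomposition of unitary matrices using phase masks and the discrete Fourier transform', arXiv:2508.20010, (2025).
\bibitem{gv} O. Gu\'edon and R. Vershynin, `Community detection in sparse networks via Grothendieck's inequality', {\em Probab. Theory Related Fields}, {\bf 165}, (2016).
\bibitem{hpa} C. Houdr\'e and V. P\'erez-Abreu, `Covariance identities and inequalities for functionals on Wiener and Poisson spaces', {\em Ann. Probab.}, {\bf 23}, (1995).
\bibitem{hp} M. Huhtanen and A. Per\"am\"aki, `Factoring matrices into the product of circulant and diagonal matrices', {\em J. Fourier Anal. Appl.}, {\bf 21}, (2015).
\bibitem{kazhdan} D. Kazhdan, `On $\varepsilon$-representations', {\em Israel J. Math.}, {\bf 43}, (1982).
\bibitem{ml} F. Malgouyres and J. Landsberg, `Multilinear compressive sensing and an application to convolutional linear networks', arXiv:1703.08044, (2017).
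\bibitem{acdc} M. Moczulski, M. Denil, J. Appleyard and N. de Freitas, `ACDC: A structured efficient linear layer', arXiv:1511.05946, (2015).
\bibitem{np} B. Neyshabur and R. Panigrahy, `Sparse matrix factorization', preprint, (2013).
\bibitem{pk} A. Paulraj and T. Kailath, `Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase', in {\em ICASSP}, (1985).
\bibitem{pisier} G. Pisier, `Probabilistic methods in the geometry of Banach spaces', in {\em Probability and Analysis}, Lecture Notes in Math. 1206, (1986).
\bibitem{rx} \'E. Ricard and Q. Xu, `A noncommutative martingale convexity inequality', {\em Ann. Probab.}, {\bf 44}, (2016).
\bibitem{scdl} D. Schr\"oder, H. Cui, D. Dmitriev and B. Loureiro, `Deterministic equivalent and error universality of deep random features learning', in {\em ICML}, (2023).
\bibitem{sa} H. Sedghi and A. Anandkumar, `Provable methods for training neural networks with sparse connectivity', preprint, (2014).
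\bibitem{singer} A. Singer, `Angular synchronization by eigenvectors and semidefinite programming', {\em Appl. Comput. Harmon. Anal.}, {\bf 30}, (2011).
\bibitem{vershynin} R. Vershynin, {\em High-Dimensional Probability}, Cambridge University Press, (2018).
\bibitem{zrg} L. Zheng, E. Riccietti and R. Gribonval, `Efficient identification of butterfly sparse matrix factorizations', {\em SIAM J. Math. Data Sci.}, {\bf 5}, (2023).
\end{thebibliography}

\newpage
\appendix
\section*{Supplemental Material}

\section{Notations \& Tools}

The relation $\prec$ is preserved by averages, products, conditional expectations and maxima over $n^{O(1)}$ indices. By Markov's inequality with $p=\log^2n$, the bound $Z\prec\delta$ implies $|Z|\le(\log n)^{O(1)}\delta$ outside an event of superpolynomially small probability. A \emph{character} is a vector $\chi_k=(\omega^{kp})_p$. Since $N\circ(ab^*)=\diag(a)N\diag(b)^*$,
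\begin{equation}\label{e:had}
\|N\circ(ab^*)\|\le\|a\|_\infty\|b\|_\infty\|N\|.
\end{equation}
We use the following standard facts, in which $x$ is a standard Gaussian vector.
\begin{itemize}
\item[(F1)] For locally Lipschitz $\Psi$ and $p\ge2$, $\|\Psi(x)-\E\Psi\|_{L^p}\le K\sqrt p\,\|\nabla\Psi(x)\|_{L^p}$ \cite{pisier}. In particular, a centered $\ell$-Lipschitz image of $x$ is sub-Gaussian with constant $O(\ell)$, and its covariance has norm $O(\ell^2)$.
\item[(F2)] For Lipschitz maps, $\Cov(g,h)=\E[\nabla g(x)\nabla h(\tilde x)^\top]$. Here $\tilde x=tx+\sqrt{1-t^2}\,x''$, with $x''$ an independent copy of $x$ and $t$ uniform in $[0,1]$ \cite{hpa}.
\item[(F3)] If $k\ge2$ centered jointly Gaussian variables have variances bounded above and pairwise $L^2$ distances bounded below by positive constants, then they are all nonpositive with probability at most $k^{-c}$, for a constant $c>0$. This combines Sudakov's inequality with Gaussian concentration \cite{vershynin}.
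\item[(F4)] If $a,b$ are unit vectors and $\|M-ab^*\|\le\delta$, the leading singular vectors of $M$ are within $O(\delta)$ of $a,b$, up to a common phase. This is the rank-one case of the Davis--Kahan--Wedin theorem.
\end{itemize}
Also, replacing the entries of a vector by their phases at most doubles its distance to a given unimodular vector.

\begin{lem}[Resampling]\label{l:resample}
Let $M$ be a matrix of size at most $n\times n$, determined by a $\sigma$-field $\mathcal F$ and by $N$ variables that are independent given $\mathcal F$. If resampling any one variable changes $M$ by $\Op(\delta)$, then $M-\E[M\mid\mathcal F]=\Op(\delta\sqrt N)$.
\end{lem}

\begin{proof} \emph{(Lemma~\ref{l:resample})}
Let $|Z|_p=(\E\tr(Z^*Z)^{p/2})^{1/p}$. For $p\ge\log n$, this is within a factor $e$ of the $L^p$ norm of $\|Z\|$. For $p\ge2$, matrix martingale differences satisfy $|\sum_iZ_i|_p^2\le(p-1)\sum_i|Z_i|_p^2$ \cite{rx}. Apply this to the Doob martingale of $M$. Its $i$-th difference is a conditional expectation of the $i$-th resampling difference, so Jensen's inequality concludes. Smaller values of $p$ follow by monotonicity.
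\end{proof}

\section{Proofs of Section~\ref{s:factor}}

\begin{proof} \emph{(Lemma~\ref{l:gram})}
We use induction, starting from $G_0=I$ and $V_{0,k}=0$. Drop the index $j$ from $G$, $r$ and $\theta$. Up to replacing $\omega$ by $\bar\omega$,
\[
G=F\Theta K\Theta^*F^*,\qquad\Theta=\diag(\theta),\qquad K=\diag(r)G_{j-1}\diag(r).
\]
By (H1), $\theta$ is independent of $K$. We have $\|K\|\prec1$, and the induction hypothesis gives
\begin{equation}\label{e:K}
K_{ii}=\tau_{j-1}r_i^2+\Op(n^{-1/2}),\qquad |K_{il}|^2\prec n^{-1/2}\quad(i\ne l).
\end{equation}
Since $\tau_j=\tr K/n$, this proves the second part of \eqref{e:diag}. Define
\[
w_k=\frac1n\sum_{i\ne l}|K_{il}|^2\omega^{k(i-l)}.
\]
By \eqref{e:shift}, the off-diagonal part of $G_{j-1}\circ\overline{G_{j-1}}$ is $V_{j-1,0}J/n+\Op(n^{-1/2})$. This bound is in operator norm, so it may be tested on vectors that depend on $G_{j-1}$. We obtain $w_k=V_{j-1,0}|\av{r^2\chi_k}|^2+\Op(n^{-1/2})$. For $k\neq0$, (H2) gives
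\[
|\av{r^2\chi_k}|^2=\frac1n\sum_a\omega^{ka}\big(\av{r^2S^ar^2}-\av{r^2}^2\big)\prec n^{-1/2}.
\]
Hence $w_0\prec1$, and $w_k\prec n^{-1/2}$ for $k\ne0$.

\emph{Concentration.} The blocks $(\theta_i,\theta_{i^*})$ are independent. If we resample one of them, obtaining $\Theta'$, then $G$ changes by
\[
F(\Theta'-\Theta)K\Theta'^*F^*+F\Theta K(\Theta'-\Theta)^*F^*.
\]
Hoeffding's inequality shows that the entries of $F\Theta K$ and $F\Theta'K$ are $\Op(n^{-1/2})$. The change is therefore a sum of at most four matrices $ab^*$ with $\|a\|_\infty,\|b\|_\infty\prec n^{-1/2}$. By \eqref{e:had}, both $I\circ G$ and $G^{[k]}\circ\bar G$ change by $\Op(1/n)$. By Lemma~\ref{l:resample}, they are within $\Op(n^{-1/2})$ of their expectations over $\theta$. As $\E_\theta G_{pp}=\tau_j$, this proves \eqref{e:diag}.

\emph{Expectation.} Expanding the product gives $\E_\theta[G^{[k]}\circ\bar G]=FMF^*$, where
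\[
M_{ab}=\frac1n\sum_{i-i'=a,\ l-l'=b}\omega^{k(i-l)}K_{il}\overline{K_{i'l'}}\ \E[\theta_i\bar\theta_l\bar\theta_{i'}\theta_{l'}].
\]
The last expectation equals one in the following three cases, and zero otherwise.
\begin{enumerate}
\item $i=l$ and $i'=l'$. These terms form a diagonal matrix with entries $\frac1n\sum_iK_{ii}K_{i-a,i-a}$. By \eqref{e:K} and (H2), the entry at $a$ is $\tau_j^2+\mathbf 1_{a=0}\,\tau_{j-1}^2(\av{r^4}-\av{r^2}^2)+\Op(n^{-1/2})$.
\item $i=i'$, $l=l'$ and $i\ne l$. These terms add $w_k$ to $M_{00}$.
\item $l'=i^*$ and $i'=l^*$, excluding the previous cases. Then $i\neq l$, $i'\ne l'$ and $b=-a^*$. These terms form a matrix with at most one nonzero entry in each row and column. Each entry involves at most $n$ terms, so it is $\Op(n^{-1/2})$ by \eqref{e:K}.
\end{enumerate}
Conjugation by $F$ sends the matrix unit at $(0,0)$ to $J/n$. This proves \eqref{e:shift}.
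\end{proof}

The proof of Theorem~\ref{t:factor} needs three more lemmas. The first assembles phase increments without accumulating their errors.

\begin{lem}[Synchronization]\label{l:sync}
Let $\theta$ be a unimodular vector and put $\partial_k\theta(p)=\theta_{p+k}\bar\theta_p$. Suppose that, for every $k$, we know a unimodular vector $w_k$ with $\nrm{w_k-\zeta_k\partial_k\theta}\le\delta\le1/10$, for an unknown phase $\zeta_k$. Then we can compute in polynomial time a unimodular $\hat\theta$ with $\nrm{\hat\theta-\zeta\chi\theta}=O(\delta)$, for a phase $\zeta$ and a character $\chi$. If $\theta_{p^*}=\bar\theta_p$, we can also ensure that $\zeta\chi$ is the eigenvalue vector of an element of $\mathcal G$ of the corresponding type.
\end{lem}

\begin{proof} \emph{(Lemma~\ref{l:sync})}
We have $\partial_k\theta(p+l)\,\partial_l\theta(p)=\partial_{k+l}\theta(p)$. The average over $p$ of $w_k(p+l)w_l(p)\overline{w_{k+l}(p)}$ is therefore within $3\delta$ of $\zeta_k\zeta_l/\zeta_{k+l}$. Its phase has the form
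\[
\beta(k,l)=\frac{\zeta_k\zeta_l}{\zeta_{k+l}}e^{\ci\eta(k,l)},\qquad|\eta(k,l)|\le5\delta.
\]
The unknown phases cancel in the ratio $\beta(l,t)\beta(k,l+t)/\big(\beta(k+l,t)\beta(k,l)\big)$. Since $20\delta<\pi$, the principal argument of this ratio is exactly
\[
\eta(l,t)+\eta(k,l+t)-\eta(k+l,t)-\eta(k,l).
\]
Average it over $t$, and rotate $\beta(k,l)$ by the result. We obtain
\[
\beta'(k,l)=\frac{\zeta'_k\zeta'_l}{\zeta'_{k+l}},\qquad\text{where}\quad\zeta'_k=\zeta_k\exp\Big(\frac\ci n\sum_t\eta(k,t)\Big).
\]
In particular, $\prod_k\beta'(k,1)=(\zeta'_1)^n$. Choose an $n$-th root $\zeta''_1$ of this number, and set $\zeta''_{k+1}=\zeta''_k\zeta''_1/\beta'(k,1)$. Then $\zeta''_k=\zeta'_k/\chi(k)$ for a character $\chi$. The matrix with entry $w_k(p)/\zeta''_k$ in position $(p+k,p)$ is within $6\delta n$ of $(\chi\theta)(\chi\theta)^*$ in Frobenius norm. By (F4), the phases of its leading left singular vector give $\hat\theta$.

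For the last claim, consider the real subspace $\{z:z_{p^*}=\bar z_p\}$. The squared normalized distance of a unimodular $z$ to it is $\frac12\big(1-\re\frac1n\sum_pz_pz_{p^*}\big)$. Multiply $\hat\theta$ by the character and the phase that minimize this distance. The minimum distance is $O(\delta)$. Since $\theta_p\theta_{p^*}=1$, the new $\zeta$ and $\chi$ satisfy
\[
\re\Big(\zeta^2\,\frac1n\sum_p\chi(p+p^*)\Big)\ge1-O(\delta^2).
\]
We may assume that $\delta$ is below any given constant. The average is $0$ or $1$, so it must be $1$, and $\zeta$ may be replaced by $\pm1$ at cost $O(\delta)$. Then $\pm\chi$ is the eigenvalue vector of some $\pm S^a$ in the circulant case, and of an element of $\mathcal E$ in the diagonal case.
\end{proof}

\begin{lem}[Truncated inverse]\label{l:inverse}
Let $B$ be a product of at most $m$ factors satisfying (H4), and let $\hat B$ be the product of estimates of these factors with small errors in $\nrm\cdot$. Assume that the factors and the estimates have tame norms. Let $P$ be the pseudo-inverse of $\hat B$ after discarding the singular values below $n^{-\mu}$, and let $\Pi=P\hat B$. For every sufficiently small constant $\mu>0$, with probability $1-o(1)$,
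\[
\|P\|\le n^\mu,\qquad\nrm{PB-\Pi}\le n^{-3\mu},\qquad\nrm{I-\Pi}\text{ is small},
\]
and $\Pi$ is an orthogonal projection.
\end{lem}

\begin{proof} \emph{(Lemma~\ref{l:inverse})}
The first bound and the last assertion hold by construction. By telescoping, $\nrm{B-\hat B}\le n^{-c}$ for some $c>0$, which gives the second bound for $\mu\le c/4$. By (H4) and Markov's inequality, only a small fraction of the eigenvalues of each estimated factor have modulus below $n^{-\mu/m}$, provided $\mu$ is small enough. Consider the inputs for which the signal entering each factor is orthogonal to the corresponding eigenvectors. They form a subspace whose codimension is a small fraction of $n$, and $\|\hat Bz\|\ge n^{-\mu}\|z\|$ on it. The rank of $I-\Pi$ is at most this codimension.
\end{proof}

\begin{lem}[Sampling]\label{l:sample}
In the setting of Theorem~\ref{t:factor}, let $\hat A$ be the average of $yx^\top$ over $s\le n$ samples, and let $N,P,P'$ be fixed $n\times n$ matrices. Outside an event of superpolynomially small probability,
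\[
\|\hat A\|\le n^{1+o(1)}/s,\qquad\|N\circ(P(\hat A-A)P')\|\le n^{o(1)}\|N\|\|P\|\|P'\|/\sqrt s.
\]
\end{lem}

\begin{proof} \emph{(Lemma~\ref{l:sample})}
By the usual net argument \cite{vershynin}, the two $n\times s$ matrices of samples have norm at most $n^{1/2+o(1)}$. This gives the first bound. The entries of $Py$ and $P'^\top x$ are sub-Gaussian with constants $n^{o(1)}\|P\|$ and $n^{o(1)}\|P'\|$. The second bound follows from \eqref{e:had} and Lemma~\ref{l:resample}.
\end{proof}

\begin{proof} \emph{(Theorem~\ref{t:factor})}
Fix factors for which the bounds of Definition~\ref{d:product} and Lemma~\ref{l:gram} hold. We will use (H4) for only finitely many exponents. Each $\tau_j$ lies between a positive constant and a power of $\log n$. Split the samples into $4m$ batches of size $s=\Theta(n^{9/10})$. We clip the moduli of all estimated eigenvalues at $\Lambda=\exp(\sqrt{\log n})$. This makes the estimates tame without increasing their errors.

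Start from $Q_m=I$. Suppose that $\hat T_m,\dots,\hat T_{j+1}$ have been computed, and that $Q_m,\dots,Q_j$ have been defined so that their errors are small. The algorithm does not need to know the $Q_i$.

\emph{Step 1: removing the known factors.} Put $B=T_m\cdots T_{j+1}Q_j^{-1}$ and $X=Q_jX_j$, so that $BX=T_m\cdots T_1$. Apply Lemma~\ref{l:inverse} with $\hat B=\hat T_m\cdots\hat T_{j+1}$, and let $Y=PA$. Then
\[
Y=\Pi X+R,\qquad R=(PB-\Pi)X+P(A-BX).
\]
For small enough $\mu\le1/100$, we have $\nrm R\le n^{-2\mu}$. Also $\|Y\|\le n^{\mu+o(1)}$, because $\|A\|$ is tame. Since $YY^\top-\Pi XX^\top\Pi=RY^\top+\Pi XR^\top$, it follows that
\begin{equation}\label{e:peel}
\nrm{Y-X}\quad\text{and}\quad\nrm{YY^\top-XX^\top}\quad\text{are small}.
\end{equation}

Assume first that $j\ge3$, and let $U=U_j$. Write $X=T\cdot\Omega_jX_{j-1}/\sqrt{\tau_{j-1}}$, where $T=\rho_j\sqrt{\tau_{j-1}}\,\Omega_jT_j\Omega_j^{-1}$ is a factor. Call its eigenvalues $\lambda=|\lambda|\theta$. Then
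\[
H_0:=UXX^\top U^*=\diag(\lambda)\,G\,\diag(\lambda)^*,
\]
where $G$ is $G_{j-1}/\tau_{j-1}$ conjugated by $U\Omega_jU^*$. Up to a phase, the latter matrix is a cyclic shift times $\diag(\chi)$ for a character $\chi$. The character cancels in $G^{[k]}\circ\bar G$, and shifts preserve $I$ and $J$. Whatever $\Omega_j$ is, Lemma~\ref{l:gram} therefore shows that every $|G_{pp}-1|$ is small. It also shows that, for $k\ne0$ and $z_p=\lambda_{p+k}\bar\lambda_p$,
\begin{equation}\label{e:spike}
\big\|H_0^{[k]}\circ\overline{H_0}-\diag(|z|^2)-Vzz^*/n\big\|\quad\text{is small}.
\end{equation}
Here $V=V_{j-1,k}/\tau_{j-1}^2\ge(\log n)^{-O(1)}$, by (H3).

\emph{Step 2: estimating the shifted products.} From four fresh batches, form
\[
\hat H=UP\hat A_1\hat A_2^\top P^\top U^*,\qquad\hat H'=UP\hat A_3\hat A_4^\top P^\top U^*,\qquad\hat M_k=\hat H^{[k]}\circ\overline{\hat H'}.
\]
Let $H=UYY^\top U^*$. Replace the four matrices $\hat A_i$ by $A$ one at a time, applying Lemma~\ref{l:sample} conditionally on the other batches. For all $k$, this gives
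\[
\|\hat M_k-H^{[k]}\circ\bar H\|\le n^{4\mu+o(1)}(n/s)^3s^{-1/2}=n^{4\mu-3/20+o(1)},
\]
which is small. In the same way, $\|I\circ(\hat H-H)\|$ is small. The numbers $\sqrt{H_{pp}}$ are the row norms of $UY$, while those of $UX$ are $|\lambda_p|\sqrt{G_{pp}}$. By \eqref{e:peel}, the vector $(|\hat H_{pp}|^{1/2})_p$ thus estimates $|\lambda|$ with small error in $\nrm\cdot$.

\emph{Step 3: estimating the phases.} Let $\mathcal Z$ be the set of positive semidefinite Hermitian matrices with unit diagonal. For $Z\in\mathcal Z$ and any $M$,
\[
|\tr(MZ)|\le\min\Big(n\|M\|,\ \sum_{p,q}|M_{pq}|\Big).
\]
By Cauchy--Schwarz and \eqref{e:peel}, the absolute entries of $H^{[k]}\circ\bar H-H_0^{[k]}\circ\overline{H_0}$ sum to $n$ times a small quantity. Combining this with Step 2 and \eqref{e:spike}, we get, uniformly in $Z\in\mathcal Z$ and $k\ne0$,
\[
\tfrac1n\re\tr(\hat M_kZ)=\nrm z^2+Vz^*Zz/n^2+\text{a small error}.
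\]
Let $\hat Z$ maximize the left side over $\mathcal Z$, to accuracy $1/n$. This is a semidefinite program. Compare $\hat Z$ with $ww^*$, where $w=\partial_k\theta$ is the phase vector of $z$. Since $|\hat Z_{pq}-w_p\bar w_q|^2\le2-2\re(\bar w_p\hat Z_{pq}w_q)$, we find that
\[
\frac1{n^2}\sum_{p,q}|z_p||z_q|\,|\hat Z_{pq}-w_p\bar w_q|^2=O(n^{-c})
\]
for some $c>0$. By (H4), $|z_p|\ge n^{-c/4}$ outside a small fraction of indices, uniformly in $k$. Hence $\|\hat Z-ww^*\|_F/n$ is small. By (F4), the phases of the leading eigenvector of $\hat Z$ estimate $\partial_k\theta$ with small error, up to a common phase. For $k=0$ we use the all-ones vector.

Now apply Lemma~\ref{l:sync}, multiply by the estimated moduli, and project onto the vectors satisfying $\lambda_{p^*}=\bar\lambda_p$. This yields a factor $\hat T_j$ with $\nrm{\hat T_j-T\Omega}$ small, for some $\Omega\in\mathcal G$ of the type of $T_j$. Define $Q_{j-1}=\Omega^{-1}\Omega_j/\sqrt{\tau_{j-1}}$. Then $T\Omega=Q_jT_jQ_{j-1}^{-1}$, and $Q_jQ_{j-1}^{-1}$ is a multiple of $\Omega$. This completes the induction step.

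\emph{Step 4: the last two factors.} Let $j=2$. Write $\Omega_2=\Omega\Omega_1$, where $\Omega,\Omega_1\in\mathcal G$ have the types of $T_2,T_1$, and set $Q_1=\Omega_1/\nrm{T_1}$. Then $X$ is the product of the factors $Q_2T_2Q_1^{-1}$ and $Q_1T_1$. Call their eigenvalues $\lambda$ and $\lambda'$. We have $\nrm{\lambda'}=1$ and $\nrm\lambda\ge(\log n)^{-O(1)}$. The matrix $W=U_2U_1^*$ is unitary with entries of modulus $n^{-1/2}$, so
\[
(U_2XU_1^*)\circ\bar W=\lambda\lambda'^\top/n.
\]
Replacing $X$ by $Y$ changes the left side by $\nrm{X-Y}$ in Frobenius norm. Replacing $Y$ by $P\hat A$, for a fresh batch, changes it by a small amount in operator norm, by Lemma~\ref{l:sample}. Multiply on the left by $U_2^*$ and on the right by $\overline{U_1}$, and take real parts. We obtain an estimate of the real rank-one matrix $(U_2^*\lambda)(U_1^*\lambda')^\top/n$. By (F4), its leading singular value and vectors give $\lambda$ and $\lambda'$ with small errors, up to a common sign. We absorb this sign into $Q_1$.

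Each stage uses $n-1$ semidefinite programs of size $n$ and a fixed polynomial number of other operations.
\end{proof}

\section{Proofs of Section~\ref{s:analysis}}

The eigenvalues of $C_l$ are centered Gaussian variables with second absolute moment $2$, independent up to conjugate symmetry. Thus $\|C_l\|$, $\|D_l\|$, $\|b_l\|_\infty$ and the Lipschitz constants of all layers are $\Op(1)$. When auxiliary inputs appear below, $\prec$ also covers their randomness.

\begin{proof} \emph{(Theorem~\ref{t:linear})}
Let $0\le l<L$. Let $g:\R^n\to\R^n$ depend only on $(D_i,C_i,b_i)_{i\le l}$ and have Lipschitz constant $\Op(1)$. We first show that
\begin{equation}\label{e:test}
\nrm{\Cov(\xi_l,g)}^2\prec n^{-1/6}.
\end{equation}
Since $B_{k-1}=B_kE_kC_k$, telescoping gives
\[
\Cov(\xi_l,g)=\sum_{k=l+1}^{L-1}B_kR_k,\qquad R_k=\Cov(v_k-E_ku_k,g).
\]
By (F2), $R_k=\E[\diag(\eta)\,C_kN]$, where the expectation is over $(x,\tilde x)$ and
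\[
\eta=D_{k+1}\big(\phi'(u_k(x)+b_k)-\gamma_k\big),\qquad N=\nabla v_{k-1}(x)\nabla g(\tilde x)^\top.
\]
The matrix $N$ does not depend on $C_k$, and its norm is $\Op(1)$ uniformly in the inputs. Let primes refer to an independent copy of $(x,\tilde x)$, and let $c_i^\top$ be the rows of $C_k$. Then
\[
\nrm{R_k}^2=\frac1n\E\sum_i\eta_i\eta_i'\;c_i^\top NN'^\top c_i.
\]
Each $c_i$ has law $\mathcal N(0,\frac2nI)$. By (F1), $c_i^\top NN'^\top c_i=\frac2n\tr(NN'^\top)+\Op(n^{-1/2})$ for every $i$. The main term does not depend on $i$, so
\[
\nrm{R_k}^2\le\Op(n^{-1/2})+\Op(1)\,\E|\eta^\top\eta'|/n.
\]
No independence between $\eta$ and $C_k$ was used.

Let $\delta=n^{-1/3}$. Write $\phi'$ as a bounded $1/\delta$-Lipschitz function plus a function bounded by $\mathbf 1_{[-\delta,\delta]}$. Split $\eta=\eta^{(1)}+\eta^{(2)}$ accordingly, with both parts centered. Their entries are $\Op(1)$. By (F1), $\|\Cov(\eta^{(1)})\|\prec\delta^{-2}$, and therefore
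\[
\E\big(\eta^{(1)\top}\eta'^{(1)}\big)^2=\|\Cov(\eta^{(1)})\|_F^2\prec n/\delta^2.
\]
The biases $b_{k,i}$ have bounded densities and are independent of each other and of $u_k$. By Lemma~\ref{l:resample}, $\sum_i\PP_x(|u_{k,i}+b_{k,i}|\le\delta)\prec n\delta$. Thus $\E_x\|\eta^{(2)}\|^2\prec n\delta$. Altogether,
\[
\E|\eta^\top\eta'|/n\prec(\delta\sqrt n)^{-1}+\sqrt\delta=2n^{-1/6},
\]
which proves \eqref{e:test}. Taking $l=0$ and $g(x)=x$ gives \eqref{e:lin}.

For \eqref{e:resid}, let $\tilde u=u_l-\E_xu_l$ and $K=\lceil n^{1/24}\rceil$. Apply \eqref{e:test} to the $O(K^2)$ maps $\phi(\pm\tilde u+t)$ with $t\in[-K,K]\cap K^{-1}\mathbb Z$. Summing over these maps bounds the left side of \eqref{e:resid}, restricted to the grid, by $\Op(K^2n^{-1/6})$. Now move an arbitrary $t\in\R$ to the nearest grid point. This changes $\phi(\pm\tilde u_i+t)$ by a function of variance at most
\[
K^{-2}+\E_x\big[\tilde u_i^2\,\mathbf 1_{|\tilde u_i|>K}\big]\le K^{-2}(1+\E_x\tilde u_i^4)\prec K^{-2}.
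\]
As $\|\Cov(\xi_l)\|\prec1$, the covariance with $\xi_l$ changes by $\Op(1/K)$ in norm. The total is $\Op(K^2n^{-1/6}+K^{-2})=\Op(n^{-1/12})$.
\end{proof}

\begin{proof} \emph{(Proposition~\ref{p:product})}
The phases of $C_l$ are uniform and independent of its moduli and of the earlier factors. The same holds for the signs of $D_1$. It also holds for the signs of $E_l$, which we take to be those of $D_{l+1}$, because $\gamma_l\ge0$ does not depend on $D_{l+1}$. This proves (H1).

For $D_1$ and $C_l$, the moduli are independent up to the symmetry $p\leftrightarrow p^*$. For $C_l$, all but at most two of their squares are exponential with mean $2$, and for $a\neq0$ the equation $p-a=p^*$ has at most two solutions. Conditions (H2)--(H4) for these factors follow from Lemma~\ref{l:resample} and Markov's inequality. It remains to treat $r=|d|\gamma_l$, where $d$ now denotes the diagonal of $D_{l+1}$.

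\emph{Averaging over one layer.} Take independent inputs $x^1,\dots,x^4$, and put $v^t=v_{l-1}(x^t)$ and $u^t=C_lv^t$. Given $v^t$, each entry of $u^t$ is Gaussian with variance $2\nrm{v^t}^2$. By induction on $l$, $\|v^t\|_\infty\prec1$ and $\|u^t\|_\infty\prec1$. In particular, $\|\E_xu_l\|_\infty\prec1$. Lemma~\ref{l:resample}, applied to the signs of $D_l$, gives
\begin{equation}\label{e:white}
\|Fv^t\|_\infty\prec1,\qquad\av{v^t\,S^av^{t'}}\prec n^{-1/2}\quad(a\ne0).
\end{equation}
The vector $u^t$ is a linear function, of norm $\sqrt2\|Fv^t\|_\infty$, of the standard Gaussian vector defining $C_l$. We may therefore perform each of the following operations at cost $\Op(n^{-1/2})$.
\begin{itemize}
\item[(a)] Take an average over $i$ of terms of size $\Op(1)$ that involve $(b_l,d)$ only at the indices $i$ and $i-a$, and replace it by its expectation over $(b_l,d)$. This uses Lemma~\ref{l:resample}.
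\item[(b)] Take an average over $i$ of $\Psi((u^t_i,u^t_{i-a})_{t\le4})$, where $\Psi$ is locally Lipschitz with a gradient of at most linear growth, and replace it by its expectation over $C_l$. This uses (F1).
\end{itemize}

\emph{Norms and distances.} We claim that there are positive constants $q_l$, $q'_l$ and $c$ with
\begin{equation}\label{e:state}
\nrm{v_l(x^1)}^2=q_l+\Op(n^{-c}),\qquad\nrm{v_l(x^1)-v_l(x^2)}^2=q_l'+\Op(n^{-c}).
\end{equation}
For $l=0$ this holds with $q_0=1$ and $q_0'=2$. For $l\ge1$, operations (a) and (b) replace the two quantities by $\E\phi(Z_1)^2$ and $\E(\phi(Z_1)-\phi(Z_2))^2$, where $Z$ is centered Gaussian with covariances $\sigma^2+2\av{v^tv^{t'}}$. Coupling through the matrix square root shows that these expectations are $\frac12$-H\"older in the covariance, with constant $\Op(1)$. By induction, the covariance is within $\Op(n^{-c})$ of a constant matrix for which $Z_1\ne Z_2$ almost surely. Since $\phi(Z_1)\neq\phi(Z_2)$ when in addition $Z_1>0$, both limits are positive. This proves \eqref{e:state}. Applying (b) to the last layer gives $\E_x\nrm{f-\E_xf}^2\to q'_{L-1}>0$.

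\emph{Condition (H2).} Clearly $\|r\|_\infty\prec1$. We have
\[
r_i^2=d_i^2\,\E_{x^1,x^2}\big[\phi'(u_i^1+b_{l,i})\phi'(u_i^2+b_{l,i})\big].
\]
The function $\psi(t,t')=\E_{b\sim\mathcal N(0,\sigma^2)}[\phi'(t+b)\phi'(t'+b)]$ is bounded and Lipschitz, because $\sigma>0$. As a function of $C_l$, the process $i\mapsto(u_i^t)_t$ is stationary. For $a\ne0$, operations (a) and (b) thus give
\[
\av{r^2S^ar^2}-\av{r^2}^2=\E_{x^1,\dots,x^4}\Cov_{C_l}\big(\psi(u_0^1,u_0^2),\psi(u_{-a}^3,u_{-a}^4)\big)+\Op(n^{-1/2}).
\]
By \eqref{e:white}, the cross-covariances between the two Gaussian pairs are $\Op(n^{-1/2})$. By (F2), the same holds for the covariance in this display.

\emph{Condition (H3).} By (b) and \eqref{e:state}, $\E_x\nrm{u_l}^2\to2q_{l-1}$ in probability. So with probability $1-o(1)$, at least half of the indices satisfy $\E_xu_{l,i}^2\le5q_{l-1}$. Write $\gamma_{l,i}=\alpha+(1-\alpha)\pi_i$, where $\pi_i=\PP_x(u_{l,i}+b_{l,i}>0)$, and let $b_*=2\sqrt{5q_{l-1}}$. For these indices, $\pi_i\ge3/4$ if $b_{l,i}>b_*$, and $\pi_i\le1/4$ if $b_{l,i}<-b_*$. Both events have constant probability. Given the map $u_l$, the variables $r_i^2$ are therefore independent, and at least half of them have mean and variance bounded below by a positive constant. The conditional expectations of $\av{r^2}$ and $\av{r^4}-\av{r^2}^2$ are then bounded below as well. Lemma~\ref{l:resample} gives (H3).

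\emph{Condition (H4).} We may assume $\mu\le1$. Take $k=\lfloor n^{\mu/2}\rfloor$ independent inputs. If $\pi_i\le1/k$, neuron $i$ is inactive on all of them with probability at least $1/4$. Hence
\[
\PP(\pi_i\le1/k)\le4\,\PP\big(u_{l,i}(x^t)+b_{l,i}\le0\text{ for all }t\le k\big).
\]
Given the vectors $v_{l-1}(x^t)$, these $k$ variables are centered and jointly Gaussian. By \eqref{e:state}, they satisfy the hypotheses of (F3) outside an event of superpolynomially small probability. Thus $\PP(\pi_i\le1/k)$ is small. Since $r_i\ge|d_i|\pi_i$ and $\PP(|d_i|\le n^{-\mu/2})=O(n^{-\mu/2})$, the probability that $r_i<n^{-\mu}$ is small. Markov's inequality gives (H4).
\end{proof}

\end{document}
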